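# Meta-Reward-Net Revisited: A Chain-Rule Proof of Convergence for Bi-level Reward Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Reward-Net (MRN) learns a reward function from preferences by differentiating through one update of a Q-function. Its main theorem says that the smallest expected squared outer gradient over $T$ iterations is $\mathcal O(1/\sqrt T)$. The published proof combines a descent lemma, a Hessian estimate and a telescoping sum. We show that none of these is needed. The outer gradient is the inner learning rate times a bounded vector, and the theorem sets that rate to $c_1/T$. This gives the stronger bound $\mathcal O(1/T^2)$ at every iteration of every run, with no smoothness assumption and no condition on the outer learning rate. An example shows that the exponent is optimal.

## 1 Introduction

Preference-based reinforcement learning replaces a hand-written reward with one fitted to comparisons between trajectory segments. In MRN, proposed by Liu, Bai, Du and Yang [1], a candidate reward is judged by how well the Q-function explains these comparisons after one training step with that reward. Their main theorem bounds the gradient of this criterion.

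The proof in [1, Appendix C, (21)–(38)] treats MRN as a descent method. It bounds the Hessian of the composed outer loss, splits each change in that loss into two parts, applies the descent lemma to both, telescopes, and balances the two learning rates.

However, the quantity being bounded is small whether or not any descent occurs. The reward parameters affect the outer loss only through an inner step with learning rate $c_1/T$. In this work, we estimate the derivative of that single step.

We make three contributions. First, we prove the main theorem in a few lines, with fewer hypotheses and a better rate. Second, we cover both the hypotheses printed in the theorem and the different ones used in its published proof. Last, we show that the rate is sharp, and that the companion theorem on the inner loss needs a correction, for which we also give a short proof. The proof of the main theorem is contained in Appendix A.1 and uses none of the other results.

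## 2 Related Work

**Bi-level Optimization.** Ren et al. [2] learn sample weights by differentiating through one training step. Shu et al. [3] learn a weighting network in this way and give the $\mathcal O(1/\sqrt T)$ theorem whose form [1] follows. Variants appear in [4, 5]. These are the closest earlier results, and every proof of them that we know is a descent argument. Ours never compares two iterations.

**Scale of the Meta-gradient.** The chain-rule formula we use, including its factor of the inner learning rate, is standard and appears in [1, 3]. Zhang et al. [6] note the effect of this factor and compensate by scaling the outer learning rate inversely. Zhang and Razaviyayn [7] analyze the corresponding Jacobians for several inner steps. Our contribution is to observe that this factor alone implies the theorem of [1], and to bound the remaining factor under that theorem's printed hypotheses.

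**Convergence of Gradient Norms.** For the inner loss, [1] invokes a lemma on sequences due to Mairal [8]. We instead show directly that the squared gradient norm has a limit, a classical device found in Bottou [9].

## 3 Preliminaries

**The Two Losses.** Write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$ for a state-action pair of a Markov decision process (MDP). The Q-function $Q_\theta(z)$ and the reward model $\hat r_\psi(z)$ are differentiable in their parameters. Let $\mathbb E_k$ denote the average over the transitions $(z,s')$ used at iteration $k$, which may be a mini-batch or the whole replay buffer. The inner loss, called $J_Q$ in [1], is

$$
J_k(\theta,\psi)=\mathbb E_k\Big[\big(Q_\theta(z)-\hat r_\psi(z)-\gamma\bar V_k(s')\big)^2\Big], \tag{1}
$$

where the target $\bar V_k$ is held fixed during differentiation. The outer loss $\mathcal L_{\rm meta}(\theta)$ is the cross-entropy of the preference labels when each segment is scored by the Q-value of its first pair. The symbol $\mathbb E$ without a subscript denotes expectation over the run.

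**Meta-Reward-Net.** The pseudo update and the outer gradient are

$$
\hat\theta^{(k)}(\psi)=\theta^{(k)}-\alpha_k\nabla_\theta J_k(\theta^{(k)},\psi),
\qquad
g^{(k)}=\nabla_\psi\,\mathcal L_{\rm meta}\big(\hat\theta^{(k)}(\psi)\big)\Big|_{\psi^{(k)}}. \tag{2}
$$

As in [1, (11) and (24)], $\theta^{(k)}$ is a constant in this derivative. The parameters are then updated by

$$
\psi^{(k+1)}=\psi^{(k)}-\beta_k g^{(k)},\qquad \theta^{(k+1)}=\hat\theta^{(k)}(\psi^{(k+1)}). \tag{3}
$$

## 4 A Direct Analysis of Meta-Reward-Net

This section recalls the statement to be proved, explains the argument and states the results.

### 4.1 The Objective

Theorem 1 of [1] assumes the following:

- $\mathcal L_{\rm meta}$ is $L$-smooth, and the gradients of $\mathcal L_{\rm meta}$ and of the inner loss are bounded by $\rho$.
- The gradient and Hessian of $\hat r_\psi$ are bounded by $\delta$ and $\mathcal B$.
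- The learning rates are $\alpha_k=\min\{1,c_1/T\}$ and $\beta_k=\min\{1/L,c_2/\sqrt T\}$, with $c_1<T$ and $\sqrt T/c_2\ge L$.

It concludes that

$$
\min_{1\le k\le T}\mathbb E\big[\|g^{(k)}\|^2\big]\le\mathcal O\big(1/\sqrt T\big). \tag{4}
$$

The MDP in [1, Section 3] is finite. The published proof does not use finiteness, but its Lemma 2 additionally assumes $\|\nabla_\theta Q_\theta\|\le\rho$. To lose no generality under either reading, we allow either of two conditions.

- **(Q), as in the published proof.** The MDP is arbitrary, and $\|\nabla_\theta Q_\theta(z)\|\le\rho$.
- **(F), as in the printed statement.** The MDP is finite, and $\|\nabla_\theta J_k(\theta,\psi)\|\le\rho$.

All bounds are understood to hold for all parameters and data.

### 4.2 Bi-level Optimization

**Inner Loop: The Update Is Affine in the Reward.** Because (1) is a squared loss, $\hat\theta^{(k)}(\psi)$ is a constant plus $2\alpha_kA_k\hat r_\psi$, for a linear map $A_k$.

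**Outer Loop: The Gradient Inherits the Factor $\alpha_k$.** By the chain rule, we only need to bound $A_k$ on derivatives of the reward. Under (Q), this is the triangle inequality. Under (F), the bound on the inner gradient controls $A_k$ on differences of rewards, and finitely many such differences span a space containing all the derivatives.

### 4.3 Algorithm Convergence

Theorem 1 is the main result, and Theorem 2 is a supplement on the inner loss. Both are proved in Appendix A.

**Theorem 1.** *Suppose that $\|\nabla\mathcal L_{\rm meta}\|\le\rho$, that $\|\nabla_\psi\hat r_\psi(z)\|\le\delta$, and that (Q) or (F) holds. Then at every iteration of every run,*

$$
\|g^{(k)}\|\le2\kappa\rho^2\delta\,\alpha_k, \tag{5}
$$

*where $\kappa=1$ under (Q), and $\kappa$ depends only on the family $\{\hat r_\psi\}$ under (F). In particular, if $\alpha_k=\min\{1,c_1/T\}$, then*

$$
\max_{1\le k\le T}\mathbb E\big[\|g^{(k)}\|^2\big]\le\frac{4\kappa^2\rho^4\delta^2c_1^2}{T^2}, \tag{6}
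$$

*which implies (4).*

The proof does not use (3). The bound therefore also holds when supervised reward updates and extra inner steps are interleaved, as in the full algorithm of [1].

Theorem 2 of [1] asserts that the inner gradient tends to zero under the hypotheses listed in Section 4.1. Section 5.3 shows that this is false as printed. Its published proof treats the inner loss as one fixed smooth function and needs $\sum\alpha_k=\infty$ together with square-summability of both learning rates. These requirements imply the extra conditions below.

**Theorem 2.** *In the setting of (5), suppose that every $J_k$ equals one function $J$, whose gradient in $(\theta,\psi)$ is $L$-Lipschitz and bounded by $\rho$. Suppose the positive learning rates satisfy $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and $\sum\alpha_k\beta_k<\infty$. Then the iterates (3) satisfy*

$$
\lim_{k\to\infty}\mathbb E\big[\|\nabla_\theta J(\theta^{(k)},\psi^{(k+1)})\|^2\big]=0.
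$$

## 5 Examples

We use explicit instances to test the rate and the hypotheses. The calculations are in Appendix B.

### 5.1 Setup

The parameters are scalars, there is one action, and $\gamma=0$. The preference data consist of one comparison. The preferred segment starts at a state with Q-value $\sin\theta$, and the other starts at a state with Q-value $0$. These two states have reward $0$ and do not occur in training batches. Thus

$$
\mathcal L_{\rm meta}(\theta)=\log(1+e^{-\sin\theta}).
$$

We take $L=2$, $c_1=1/4$ and $c_2=1/2$.

Fix a distribution $\nu$ on the positive integers. Training states are triples $(n,p,q)$, with $n$ in the support of $\nu$ and $p,q\in\{0,\pi/2\}$. Set

$$
Q_\theta(n,p,q)=n^{-2}\sin(n^4\theta+p),\qquad \hat r_\psi(n,p,q)=n^{-2}\sin(n\psi+q).
$$

Each batch consists of one fresh state, drawn independently of the past, with $n\sim\nu$ and independent uniform $p,q$. We start from $\theta^{(1)}=\psi^{(1)}=0$.

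### 5.2 Results

For every $\nu$, the three hypotheses listed in Section 4.1 hold with $\rho=6$ and $\delta=\mathcal B=1$. Moreover,

$$
\min_{1\le k\le T}\mathbb E\big[|g^{(k)}|^2\big]\ge\frac{\mathbb E_\nu[n^2]}{1024\,T^2}. \tag{7}
$$

When $n\equiv1$, both (Q) and (F) hold, so the exponent in (6) is optimal.

### 5.3 Ablation Study

**Removing $\kappa$.** Taking $n$ to be a large constant gives a finite MDP and makes (7) arbitrarily large. Under the printed hypotheses, the constant in (4) or (6) therefore cannot depend only on $L,\rho,\delta,\mathcal B,c_1,c_2$ and the initial outer loss.

**Removing Both (Q) and (F).** If $\mathbb E_\nu[n^2]=\infty$, then (4) fails. Finiteness of the MDP cannot simply be dropped from the printed statement.

**Keeping a Constant Rate for the Inner Loss.** Replace the training states by a single state with $\hat r_\psi=0$ and $Q_\theta=\omega^{-1/2}\sin(\omega\theta)$. Then $\nabla_\theta J=\sin(2\omega\theta)$, and the printed hypotheses hold. For fixed $T$, let $\alpha=c_1/T$, $\omega=\pi/(2\alpha)$ and $\theta^{(1)}=\alpha/2$. The iterates alternate between $\pm\alpha/2$, so $|\nabla_\theta J|=1$ forever.

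Reading the limit as $k=T\to\infty$ does not repair the statement. With $\omega=1$ and $\theta^{(1)}=\pi/4$, the first $T$ iterates stay within $1/4$ of $\pi/4$, where $\nabla_\theta J\ge\cos(1/2)$.

## 6 Conclusion

The main convergence theorem for MRN follows from the size of a single inner step. Estimating that step directly removes the descent analysis and gives the optimal rate $\mathcal O(1/T^2)$.

**Limitations.** The bound holds even if the reward is never updated. Neither (4) nor (6) therefore shows that MRN solves the bi-level problem. Indeed, the example with $n\equiv1$ has $\mathbb E|g^{(k)}/\alpha_k|^2\ge1/64$ for all $k\le T$. A guarantee of learning would need a different criterion or schedule. This concerns the meaning of the theorem and does not affect the experiments in [1].

## A Proofs for Algorithm Convergence

### A.1 Proof of Theorem 1

For $u:\mathcal Z\to\mathbb R$, define the linear map $A_ku=\mathbb E_k[u(z)\nabla_\theta Q_{\theta^{(k)}}(z)]$. Differentiating (1) gives

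$$
\nabla_\theta J_k(\theta^{(k)},\psi)=b_k-2A_k\hat r_\psi, \tag{8}
$$

where $b_k$ does not depend on $\psi$. Let $v$ be a unit vector, and let $w$ be the derivative of $\hat r_\psi$ at $\psi^{(k)}$ in direction $v$, so that $\|w\|_\infty\le\delta$. By (2), (8) and the chain rule,

$$
\langle g^{(k)},v\rangle=2\alpha_k\big\langle\nabla\mathcal L_{\rm meta}(\hat\theta^{(k)}(\psi^{(k)})),\,A_kw\big\rangle\le2\alpha_k\rho\,\|A_kw\|.
$$

So (5) follows once we show $\|A_kw\|\le\kappa\rho\delta$.

Under (Q), this is the triangle inequality, with $\kappa=1$.

Under (F), the differences $\hat r_\psi-\hat r_{\psi'}$ span a finite-dimensional space $W\subseteq\mathbb R^{\mathcal Z}$. Fix a basis $u_1,\dots,u_m$ consisting of such differences. By equivalence of norms, there is a $\kappa$ with $\sum_i|\lambda_i|\le\kappa\|\sum_i\lambda_iu_i\|_\infty$ for all $\lambda$. These choices involve only the family $\{\hat r_\psi\}$. By (8), $2A_ku_i$ is a difference of two inner gradients, so $\|A_ku_i\|\le\rho$. As a limit of difference quotients, $w$ lies in $W$. Writing $w=\sum_i\lambda_iu_i$ gives $\|A_kw\|\le\rho\sum_i|\lambda_i|\le\kappa\rho\delta$.

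Squaring (5) and using $\alpha_k\le c_1/T$ gives (6). $\square$

### A.2 Proof of Theorem 2

Fix a run, and put

$$
x_k=(\theta^{(k)},\psi^{(k+1)}),\qquad h_k=\|\nabla_\theta J(x_k)\|\le\rho,\qquad e_k=\|\psi^{(k+2)}-\psi^{(k+1)}\|.
$$

By (3) and (5), $\sum e_k<\infty$. Move from $x_k$ to $x_{k+1}$ first in $\theta$ and then in $\psi$. Integrating the gradient along these two segments, using its Lipschitz bound on the first and its norm bound on the second, gives

$$
J(x_{k+1})\le J(x_k)-\alpha_kh_k^2+\tfrac L2\rho^2\alpha_k^2+\rho e_k.
$$

Since $J\ge0$, summing shows that $\sum\alpha_kh_k^2<\infty$.

The Lipschitz bound also gives $|h_{k+1}-h_k|\le L(\alpha_kh_k+e_k)$. Hence

$$
\begin{aligned}
|h_{k+1}^2-h_k^2|&\le2h_k|h_{k+1}-h_k|+|h_{k+1}-h_k|^2\\
&\le2L(\alpha_kh_k^2+\rho e_k)+2L^2(\rho^2\alpha_k^2+e_k^2).
\end{aligned}
$$

The right side is summable, so $h_k^2$ converges. Its limit is zero because $\sum\alpha_k=\infty$ while $\sum\alpha_kh_k^2<\infty$. Bounded convergence then gives $\mathbb E[h_k^2]\to0$. $\square$

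## B Details of the Examples

**Hypotheses.** We have $\mathcal L_{\rm meta}'(\theta)=-\cos\theta/(1+e^{\sin\theta})$, so $|\mathcal L_{\rm meta}'|\le1$ and $|\mathcal L_{\rm meta}''|\le5/4$. At a training state,

$$
|Q_\theta-\hat r_\psi|\le2n^{-2},\qquad|\partial_\theta Q_\theta|\le n^2,\qquad|\partial_\psi\hat r_\psi|\le n^{-1},\qquad|\partial_\psi^2\hat r_\psi|\le1.
$$

Both partial derivatives of $J_k$ are therefore at most $4$ in absolute value, and its full gradient has norm less than $6$. The conditions $c_1<T$ and $\sqrt T/c_2\ge L$ hold for all $T\ge1$.

**Proof of (7).** Each update or pseudo update moves $\theta$ by at most $4\alpha_k=1/T$. Thus $|\hat\theta^{(k)}|\le1$ for $k\le T$, and

$$
|\mathcal L_{\rm meta}'(\hat\theta^{(k)})|\ge\frac{\cos1}{1+e}>\frac18.
$$

If $(n,p,q)$ is the state drawn at iteration $k$, then

$$
g^{(k)}=2\alpha_k\,\mathcal L_{\rm meta}'(\hat\theta^{(k)})\;n\cos(n^4\theta^{(k)}+p)\cos(n\psi^{(k)}+q).
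$$

Given $n$ and the past, the two squared cosines are independent, and each has mean $1/2$. Therefore

$$
\mathbb E\big[|g^{(k)}|^2\big]\ge4\alpha_k^2\cdot\frac1{64}\cdot\frac14\,\mathbb E_\nu[n^2]=\frac{\mathbb E_\nu[n^2]}{1024\,T^2}.\qquad\square
$$
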